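# Limits of departure-based ranking of distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Nanda (2021) ordered stochastic processes by requiring the $L_2$-Wasserstein measure of departure from the usual stochastic order to vanish in the limit, and proved a transitivity theorem for this order. We determine, up to absolute constants, how far such pairwise verdicts can be merged into one ranking. Consider a finite weighted list of comparisons, each with departure at most $\delta\le 1/4$. In the worst case, the share of the list respected by the best ranking exceeds $1/2$ by a quantity of order $\min\{1,\log(1/\delta)/\log n\}$ for empirical distributions of samples of size $n\ge2$. The order is $\min\{1,\log(1/\delta)/\log\log k\}$ for $k\ge16$ arbitrary distributions with finite second moments. For the $L_p$ version of the measure, a small enough threshold guarantees a margin over $1/2$ independent of $n$ and $k$ if and only if $1\le p<2$.

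## 1. Introduction

A cdf $F$ is smaller than a cdf $G$ in the usual stochastic order when their quantile functions satisfy $F^{-1}\le G^{-1}$. Quantile functions often cross, so it is useful to measure how badly this inequality fails. For $1\le p<\infty$ and distinct cdfs with finite $p$th moments, put
$$
\varepsilon_p(F,G)=\frac{\int_0^1 (F^{-1}(u)-G^{-1}(u))_+^p\,du}{\int_0^1 |F^{-1}(u)-G^{-1}(u)|^p\,du},
$$
and let $\varepsilon_p(F,F)=0$. The case $p=1$ is due to Leshno and Levy (2002). The case $p=2$ is the index $\varepsilon_{\mathcal W_2}$ of del Barrio et al. (2018). Ghosh and Nanda (2021) write $X_t\le_{\text{d-ast}}Y_t$ when $\varepsilon_2(F_{X_t},F_{Y_t})\to0$. They show that this relation is transitive under two conditions on the Wasserstein distances involved.

Transitivity matters because one usually wants to arrange many distributions in a line. For instance, Nitsure et al. (2024) aggregate comparisons based on $\varepsilon_2$ to rank language models. For $p=1$ there is no difficulty: if $F\ne G$ and $\varepsilon_1(F,G)<1/2$, then $G$ has the larger mean, so ranking by the mean respects every comparison. For $p=2$, Müller and Wiesel (2026, Example A.1) show that a fixed threshold on the departure need not give a transitive relation. This is the closest earlier negative result known to us.

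One could still hope that, for a small threshold, some ranking respects nearly all the comparisons. Indeed, Proposition 2.1 below removes the two conditions from the transitivity theorem, and shows that a cycle of comparisons with departure at most $\delta$ has at least $1/\delta$ members. The following consequence of Theorem 3.6 and Remark 3.7 shows that the hope fails.

**Proposition 1.1.** *For every $\delta>0$ and $\alpha>0$, there is a finite weighted list of pairs $(F,G)$ of distinct, continuous, strictly increasing cdfs with finite second moments, with the following properties. Every pair satisfies $\varepsilon_2(F,G)\le\delta$, and every ranking of the cdfs places $F$ above $G$ for at least a share $1/2-\alpha$ of the total weight.* ∎

A ranking drawn uniformly at random is wrong on half of the weight on average, so the constant $1/2$ cannot be raised. Our main results give the exact order of the margin over $1/2$ that can be guaranteed when $\delta\le1/4$. It is
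$$
\min\Big\{1,\frac{\log(1/\delta)}{\log n}\Big\}\ \text{ for samples of size } n,\qquad
\min\Big\{1,\frac{\log(1/\delta)}{\log\log k}\Big\}\ \text{ for } k \text{ distributions}.
$$
The upper bounds apply to all rankings, including those chosen after seeing the list. We also show that $p=2$ is the smallest exponent at which the margin disappears.

Finding the best ranking is the maximum acyclic subgraph problem. Digraphs with no short cycle and no good ranking are known (Newman and Vempala, 2001), but here the arcs must come from differences of quantile functions. We use the steps of a skewed random walk on a high-dimensional torus. By stationarity, the walk crosses every cut equally often in both directions. Near-balance of cuts, however, says little about rankings, as the multiscale examples of Charikar et al. (2007) show.

From Guruswami et al. (2011) we take the idea of smoothing a ranking by noise and then grouping the ranks into intervals. In our setting the intervals must change from place to place, and Lemma 3.3 controls the resulting errors over all scales at once. The good rankings come from skewed stable projections, used for another purpose by Li (2009), together with the Mazur map and the random partitions of Bartal (1996).

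We use the following notation. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$. We write $x_\pm=\max\{\pm x,0\}$ and set $\operatorname{sign}0=0$. For a nonzero function or vector $h$, let $\varepsilon_p(h)=\|h_-\|_p^p/\|h\|_p^p$, so that $\varepsilon_p(F,G)=\varepsilon_p(G^{-1}-F^{-1})$. The coordinate vectors are $e_1,\dots,e_n$.

Section 2 defines the agreement of a list and records its basic properties. Section 3 contains the main construction and treats empirical distributions. Section 4 treats general distributions and general exponents. Section 5 returns to stochastic processes. Two technical proofs are in the appendix.

## 2. Agreement of rankings with departure-based comparisons

We begin with an elementary fact, which shows that short chains of comparisons behave well.

**Proposition 2.1.** *For cdfs with finite second moments, $\varepsilon_2(F,H)\le\varepsilon_2(F,G)+\varepsilon_2(G,H)$. In particular, $\le_{\text{d-ast}}$ is transitive on processes with finite second moments.*

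*Proof.* We may assume that the three cdfs are distinct. Let $h_1=G^{-1}-F^{-1}$, $h_2=H^{-1}-G^{-1}$ and $h_3=F^{-1}-H^{-1}$. The claim is that $\sum_i\varepsilon_2(h_i)\ge1$. If it fails, choose $v_i>\varepsilon_2(h_i)$ with $\sum_i v_i=1$.

At any point of $(0,1)$ we have $\sum_i(h_i)_+=\sum_i(h_i)_-=:s$. If $s>0$, let $v$ be the sum of the $v_i$ for which $h_i<0$. By the Cauchy–Schwarz inequality, and because $1-v_i\ge v$ whenever $h_i>0$,
$$
\sum_i\frac{(h_i)_-^2}{v_i}\ge\frac{s^2}{v}\ge\sum_i\frac{(h_i)_+^2}{1-v_i}.
$$
But the integral of the left side is less than $\sum_i\|h_i\|_2^2$, and that of the right side is greater. This is a contradiction. ∎

**Definition 2.2.** A *$(p,\delta)$-list* is a finitely supported probability measure $\Pi$ on pairs $(F,G)$ of distinct cdfs with finite $p$th moments and $\varepsilon_p(F,G)\le\delta$. A *ranking* is a strict total order $\prec$ on the cdfs that occur in it. The *agreement* of the list is
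$$
\operatorname{ag}(\Pi)=\max_{\prec}\ \Pi\{(F,G):F\prec G\}.
$$
We consider three worst-case values.

1. $\rho_n(\delta)$ is the infimum of $\operatorname{ag}(\Pi)$ over $(2,\delta)$-lists of empirical cdfs of samples of size $n$.
2. $\rho_k^*(\delta)$ is the infimum over $(2,\delta)$-lists involving at most $k$ cdfs.
3. $\rho^{(p)}$ is the limit, as $\delta\downarrow0$, of the infimum over all $(p,\delta)$-lists. The limit exists by monotonicity. ∎

Comparing a ranking with its reverse gives $\operatorname{ag}(\Pi)\ge1/2$. Also, $\operatorname{ag}(\Pi)\ge q$ whenever some random ranking satisfies $P(F\prec G)\ge q$ for each pair of the list. The next lemma supplies such random rankings.

**Lemma 2.3.** *Let $0<\gamma<1$ and $p=2/(1+\gamma)$. There are random variables $W(h)$, almost surely linear in $h\in L_p(0,1)$, such that for $h\ne0$ we have $W(h)\neq0$ almost surely and*

1. *$P(W(h)>0)\ge 1/2-\gamma/2$;*
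2. *$P(W(h)>0)\ge 1/2+\gamma(1-2\varepsilon_p(h))/2$ if $\varepsilon_p(h)\le1/2$;*
3. *$P(W(h)>0)\ge 1/2+\gamma/22$ if $\|h_-\|_p\le\frac56\|h_+\|_p$.*

*Proof.* Let $W(h)$ be the integral of $h$ against a $p$-stable random measure with Lebesgue control measure and skewness $-1$. Then $W(h)$ is strictly $p$-stable with scale $\|h\|_p$ and skewness $\beta=2\varepsilon_p(h)-1$ (Samorodnitsky and Taqqu, 1994, Chapter 3). By Zolotarev's formula (Bertoin, 1996, Section VIII.1),
$$
P(W(h)>0)=\frac12+\frac1{\pi p}\arctan\Big(\beta\tan\frac{\pi p}2\Big)=\frac12+\varphi(1-2\varepsilon_p(h)),
$$
where $\varphi(v)=(\pi p)^{-1}\arctan\big(v\tan\frac{\pi(2-p)}2\big)$. The function $\varphi$ is odd and increasing, is concave on $[0,1]$, and has $\varphi(1)=\gamma/2$. This gives (1) and (2). The hypothesis of (3) implies $\varepsilon_p(h)\le5/11$, so (3) follows from (2). ∎

## 3. Departure-based ranking of empirical distributions

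If $F$ and $G$ are distinct empirical cdfs of samples of size $n$, then $\varepsilon_p(F,G)=\varepsilon_p(h)$, where $h\in\mathbb R^n$ is the ordered sample of $G$ minus that of $F$. We take $h$ to have independent centered coordinates, each made of frequent unit steps and rare upward jumps of many sizes. Together the jumps dominate $\|h\|_2$, so the departure is small. The work is to show that a ranking gains almost nothing from them.

Let $\mathcal M$ be the set of absolutely continuous measures on $\mathbb R$ with mass at most one. In this section and the appendix, a *partition* is a finite partition of $\mathbb R$ into intervals, called cells. For signed measures $\sigma,\tau$ and a partition $\mathcal P$, put
$$
\|\sigma\|_{\mathcal P}=\Big(\sum_{I\in\mathcal P}\sigma(I)^2\Big)^{1/2},\qquad
S(\sigma,\tau)=\iint\operatorname{sign}(v-u)\,\sigma(du)\,\tau(dv).
$$
For $\mu,\mu'\in\mathcal M$, let $\mathfrak d(\mu,\mu')$ be the least $a\ge0$ such that
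$$
\|\mu'-\mu\|_{\mathcal P}\le a\,\max_{I\in\mathcal P}\big(\mu(I)+\mu'(I)\big)^{1/4}\quad\text{for every partition }\mathcal P. \tag{3.1}
$$
The next two lemmas are proved in the appendix.

**Lemma 3.1.** *For $\mu,\mu'\in\mathcal M$, an interval $I$, and $\chi,\chi'\in[0,1]$, we have*
$$
\mathfrak d(\mu,\mu')\le2,\qquad |\mu'(I)-\mu(I)|\le2\mathfrak d(\mu,\mu'),\qquad
\mathfrak d(\chi^2\mu,\chi'^2\mu')\le\mathfrak d(\mu,\mu')+2|\chi-\chi'|.
$$

**Lemma 3.2.** *Let $\Gamma$ be a finite abelian group, let $R:\Gamma\to\mathbb Z$, and let $(z_j)$ be a finite family in $\Gamma$. Let $N_j$ be Poisson with mean $\lambda_j>0$ and let $U$ be uniform on $(0,1)$, all independent. If $\mu_x$ is the law of $R(x+\sum_jN_jz_j)+U$, then*
$$
\sum_j\lambda_j\,\mathfrak d(\mu_x,\mu_{x+z_j})^2\le C\qquad\text{for every }x\in\Gamma.
$$

For $g:\mathbb Z\to\mathbb R$ and $r\ge0$, define
$$
D_rg=g(2^{r+1})-2g(2^r)+2g(-2^r)-g(-2^{r+1}).
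$$
The following lemma is the central estimate. It bounds a sum over all scales by a quantity that involves only the smallest scale.

**Lemma 3.3.** *Let $(\mu_m)_{m\in\mathbb Z}$ and $(\nu_m)_{m\in\mathbb Z}$ be sequences in $\mathcal M$ with period $L$. Put $a_m=\max\{\mathfrak d(\mu_m,\mu_{m+1}),\mathfrak d(\nu_m,\nu_{m+1})\}$ and $g(j)=L^{-1}\sum_{m=1}^LS(\mu_m,\nu_{m+j})$. Then*
$$
\sum_{r\ge0}4^{-r}|D_rg|\le\frac CL\sum_{m=1}^La_m^2 .
$$

*Proof.* It suffices to prove that sequences with finitely many nonzero terms satisfy
$$
\sum_{r\ge0}4^{-r}|D_rg|\le C\sum_{m\in\mathbb Z}a_m^2,\qquad\text{where now } g(j)=\sum_{m\in\mathbb Z}S(\mu_m,\nu_{m+j}). \tag{3.2}
$$
Indeed, replace the periodic sequences by zero outside $N$ periods. The new $g(j)$ is $NL$ times the old one, up to $O(|j|)$, and the two ends add at most $8$ to $\sum a_m^2$. Apply (3.2) to finitely many $r$, divide by $NL$, and let $N\to\infty$.

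**Case 1: $\sum_m a_m\le50$.** Put $\sigma_m=\mu_{m+1}-\mu_m$ and $\tau_m=\nu_{m+1}-\nu_m$. Then
$$
\sum_mS(\sigma_m,\tau_{m+j})=2g(j)-g(j+1)-g(j-1).
$$
Summing by parts twice, with $M=2^r$, gives
$$
4^{-r}D_rg=\sum_{m,m'}\kappa_r(m'-m)S(\sigma_m,\tau_{m'}),\qquad
\kappa_r(j)=\frac{(M-|j+M|)_+-(M-|j-M|)_+}{M^2}.
$$
The kernel $\kappa_r$ is bounded in absolute value by $2^{-r}$, and vanishes at $0$ and for $|j|\ge2^{r+1}$. For $0<|\zeta|\le\pi$, its Fourier transform satisfies
$$
|\hat\kappa_r(\zeta)|=2|\sin M\zeta|\,\frac{\sin^2(M\zeta/2)}{M^2\sin^2(\zeta/2)}\le2\min\Big\{M|\zeta|,\frac{\pi^2}{(M\zeta)^2}\Big\}.
$$
Hence every finite sum $\kappa=\sum_r\pm\kappa_r$ satisfies
$$
\kappa(0)=0,\qquad|\kappa(j)|\le4/|j|,\qquad\|\hat\kappa\|_\infty\le C. \tag{3.3}
$$
It remains to show, for each such $\kappa$, that
$$
\Big|\sum_{m,m'}\kappa(m'-m)S(\sigma_m,\tau_{m'})\Big|\le C\sum_ma_m^2. \tag{3.4}
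$$

*A tree of blocks.* The root block is a finite interval of integers outside which $\sigma_m=\tau_m=0$. For a block $B$, write $a(B)=\sum_{m\in B}a_m$. Choose a pivot in $B$ such that the parts strictly to its left and strictly to its right each have weight at most $a(B)/2$. The nonempty parts are the children of $B$. The tree is finite, blocks of equal depth are disjoint, and $a(B)\le50\cdot2^{-\ell}$ at depth $\ell$.

Let $\omega_B=\mu_{\min B}+\nu_{\min B}$. We attach to each block $B$ of depth $\ell$ a partition $\mathcal P_B$ whose cells have $\omega_B$-mass at most $2^{1-\ell}$. By Lemma 3.1, any such partition satisfies
$$
(\mu_m+\nu_m)(I)\le2^{1-\ell}+4a(B)\le202\cdot2^{-\ell}\qquad(I\in\mathcal P_B,\ m\in B\cup(B+1)). \tag{3.5}
$$
At the root, take the trivial partition. For a child $B'$ of $B$, (3.5) allows us to cut each cell of $\mathcal P_B$ into at most $202$ intervals of $\omega_{B'}$-mass at most $2^{-\ell}$. These intervals form $\mathcal P_{B'}$. By (3.1) and (3.5),
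$$
\|\sigma_m\|_{\mathcal P_B},\ \|\tau_m\|_{\mathcal P_B}\le C2^{-\ell/4}a_m\qquad(m\in B). \tag{3.6}
$$

*Approximating $S$.* For a partition $\mathcal P$, ordered from left to right, put
$$
S_{\mathcal P}(\sigma,\tau)=\sum_{I<J}\{\sigma(I)\tau(J)-\sigma(J)\tau(I)\}.
$$
Suppose that $\mathcal P'$ cuts each cell of $\mathcal P$ into at most $N$ pieces. Then $S_{\mathcal P'}-S_{\mathcal P}$ is a bilinear form in the masses of the cells of $\mathcal P'$. Its matrix is block diagonal with entries $0,\pm1$, and has norm at most $N$.

We claim that, for $m,m'$ in a block $B$ of depth $\ell$,
$$
|(S-S_{\mathcal P_B})(\sigma_m,\tau_{m'})|\le C2^{-\ell/2}a_ma_{m'}. \tag{3.7}
$$
We use successive refinement, as in Young (1936). Starting from $\mathcal P_B$, repeatedly bisect every cell according to $\omega=\mu_m+\mu_{m+1}+\nu_{m'}+\nu_{m'+1}$. After $i$ rounds, the cells have $\omega$-mass at most $C2^{-\ell-i}$. By (3.1), the $i$th round changes $S_{\mathcal P}(\sigma_m,\tau_{m'})$ by at most $C2^{-(\ell+i)/2}a_ma_{m'}$. The remaining error is at most $\sum_I\omega(I)^2$, which tends to zero. Summing over $i$ proves (3.7).

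*Summing over the tree.* Let $B^\uparrow$ be the parent of $B$, and let $B(m,m')$ be the deepest block containing both $m$ and $m'$. Since $S_{\mathcal P}=0$ for the trivial partition,
$$
S(\sigma_m,\tau_{m'})=\sum_{\substack{B\ni m,m'\\ B\ne\text{root}}}(S_{\mathcal P_B}-S_{\mathcal P_{B^\uparrow}})(\sigma_m,\tau_{m'})+(S-S_{\mathcal P_{B(m,m')}})(\sigma_m,\tau_{m'}).
$$
Insert this in (3.4), and fix a block $B$ of depth $\ell$. By (3.3) and Plancherel's theorem, convolution with $\kappa$ has norm at most $C$ on square-summable sequences with values in any Euclidean space. Thus (3.6) gives
$$
\Big|\sum_{m,m'\in B}\kappa(m'-m)(S_{\mathcal P_B}-S_{\mathcal P_{B^\uparrow}})(\sigma_m,\tau_{m'})\Big|\le C2^{-\ell/2}\sum_{m\in B}a_m^2 .
$$
Next, if $m\ne m'$ and $B(m,m')=B$, then the pivot of $B$ lies between $m$ and $m'$, endpoints included. So $|m-m'|$ is the sum of their distances from the pivot. Recall Hilbert's inequality, $\sum_{i,j\ge0}x_iy_j/(i+j+1)\le\pi\|x\|_2\|y\|_2$. Together with (3.3) and (3.7), it shows that the remainder terms of these pairs contribute at most
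$$
C2^{-\ell/2}\sum_{\substack{m\neq m'\\B(m,m')=B}}\frac{a_ma_{m'}}{|m-m'|}\le C2^{-\ell/2}\sum_{m\in B}a_m^2 .
$$
Summing over the blocks of depth $\ell$, and then over $\ell$, proves (3.4).

**Case 2: $\sum_m a_m$ arbitrary.** Put $t_m=\sum_{l<m}a_l$, and define
$$
\chi(t)=\cos(\pi t/2)\,1_{[-1,1]}(t),\qquad\tilde\chi(t)=\min\{1,(3-|t|)_+\}.
$$
For $z\in\mathbb Z$, let $\mu_m^z=\chi(t_m-z)^2\mu_m$ and $\nu_m^z=\tilde\chi(t_m-z)^2\nu_m$. Denote the corresponding quantities by $a_m^z$ and $g^z$.

Both cutoffs are $2$-Lipschitz, so $a_m^z\le5a_m$ by Lemma 3.1. Since $a_m\le2$, we also have $a^z_m=0$ unless $[t_m,t_{m+1}]\subset(z-5,z+5)$. Hence $\sum_ma_m^z\le50$ for each $z$, and each $m$ contributes for at most ten values of $z$. Case 1 gives
$$
\sum_z\sum_r4^{-r}|D_rg^z|\le C\sum_ma_m^2.
$$

The weight $\sum_z\chi(t_m-z)^2\tilde\chi(t_{m'}-z)^2$ lies in $[0,1]$, and equals $1$ when $|t_m-t_{m'}|\le1$. Let $a_m^*=\sup_{j\ge1}(t_{m+j}-t_m)/j$. Since $|S(\mu_m,\nu_{m'})|\le1$, for $|j|\le2^{r+1}$ we get
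$$
\Big|g(j)-\sum_zg^z(j)\Big|\le\#\{m:t_{m+|j|}-t_m>1\}\le\#\{m:a_m^*>2^{-r-1}\}.
$$
Therefore
$$
\sum_r4^{-r}\Big|D_r\Big(g-\sum_zg^z\Big)\Big|\le C\sum_m(a_m^*)^2\le C\sum_ma_m^2,
$$
where the last step is the Hardy–Littlewood maximal inequality in $\ell_2(\mathbb Z)$. This proves (3.2). ∎

We now define the random walk. Fix $0<\eta\le1/2$ and $K\in\mathbb N$. Put $w_r=(1+\eta)^r$ and $b=\sum_{r=1}^Kw_r2^{-r}$, so that $b\le3$. Define jump rates on $\mathbb Z$ by
$$
\lambda(1)=\frac1\eta,\qquad\lambda(-1)=\frac1\eta+b,\qquad\lambda(2^r)=\frac{w_r}{4^r}\quad(1\le r\le K), \tag{3.8}
$$
with all other rates zero. Let $\xi=\sum_jjN_j$, where the $N_j$ are independent Poisson variables with means $\lambda(j)$. The choice of $b$ gives $E\xi=0$. Let $Z=(\xi_1,\dots,\xi_n)$ consist of independent copies of $\xi$.

**Proposition 3.4.** *Let $X$ be uniform on $\Gamma=(\mathbb Z/L\mathbb Z)^n$ and independent of $Z$. Then every $R:\Gamma\to\mathbb Z$ satisfies*
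$$
\big|E\operatorname{sign}\big(R(X+Z)-R(X)\big)\big|\le C\eta,
$$
*where $C$ does not depend on $n$, $L$, $K$, $\eta$ or $R$.*

*Proof.* For $1/2\le s\le1$, define $Z_s$ in the same way as $Z$, but with rates $\lambda_s(j)=s\lambda(j)+(1-s)\lambda(-j)$. Put $f(s)=E\operatorname{sign}(R(X+Z_s)-R(X))$. The pair $(X,X+Z_{1/2})$ is exchangeable, so $f(1/2)=0$. It is enough to prove that $|f'(s)|\le C\eta$ for $1/2<s<1$.

Fix $s$, and let
$$
g_i(j)=E\operatorname{sign}\big(R(X+Z_s+je_i)-R(X)\big),\qquad\bar g_i(j)=g_i(j)-g_i(-j).
$$
For a Poisson variable $N$ and bounded $\phi$, the derivative of $E\phi(N)$ with respect to the mean is $E\{\phi(N+1)-\phi(N)\}$. Hence
$$
f'(s)=\sum_i\sum_j\lambda(j)\bar g_i(j)=\sum_i\sum_{r=1}^Kw_r4^{-r}\{\bar g_i(2^r)-2^r\bar g_i(1)\}.
$$
The expression in braces equals $\sum_{l=0}^{r-1}2^{r-1-l}D_lg_i$. Since $\sum_{j\ge1}(1+\eta)^j2^{-j-1}\le3/2$, we obtain
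$$
|f'(s)|\le\frac32\sum_i\sum_{r=0}^Kw_r4^{-r}|D_rg_i|. \tag{3.9}
$$

Write $Z_s=Z'+Z''$, where the summands are independent and each has rates $\lambda_s/2$. With $U$ uniform on $(0,1)$, let $\mu_x$ and $\nu_x$ be the laws of $R(x-Z')+U$ and $R(x+Z'')+U$. The point $Y=X+Z'$ is uniform and independent of $(Z',Z'')$. Adding independent copies of $U$ to two integers does not change the expected sign of their difference. Therefore
$$
g_i(j)=E\,S(\mu_Y,\nu_{Y+je_i}).
$$
Put
$$
\mathcal E_{i,l}=E\big\{\mathfrak d(\mu_Y,\mu_{Y+2^le_i})^2+\mathfrak d(\nu_Y,\nu_{Y+2^le_i})^2\big\}.
$$
As $Y$ is uniform and $\mathfrak d$ is symmetric, reversing the shift changes neither expectation. Since $\lambda_s/2\ge\lambda/4$, Lemma 3.2, applied to both families, gives
$$
\sum_i\sum_{l=0}^K\lambda(2^l)\,\mathcal E_{i,l}\le C. \tag{3.10}
$$
Next apply Lemma 3.3 to the sequences $m\mapsto\mu_{y+m2^le_i}$ and $m\mapsto\nu_{y+m2^le_i}$. The average over $y$ of the resulting functions $g$ is $j\mapsto g_i(2^lj)$, so
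$$
\sum_{r\ge l}4^{-r}|D_rg_i|\le C4^{-l}\mathcal E_{i,l}. \tag{3.11}
$$
Finally, for $0\le r\le K$,
$$
w_r\le1+\eta\sum_{l=1}^rw_l=\eta\sum_{l=0}^r4^l\lambda(2^l).
$$
Insert this in (3.9) and exchange the sums over $r$ and $l$. Then (3.11) and (3.10) give
$$
|f'(s)|\le C\eta\sum_i\sum_{l=0}^K\lambda(2^l)\mathcal E_{i,l}\le C\eta. \qquad ∎
$$

**Corollary 3.5.** *Let $p\ge1$ and $0<\delta<1$. Put $T_i=\delta|\xi_i|^p-(\xi_i)_-^p$ and*
$$
q=P\Big(\sum_{i=1}^nT_i\le0\Big)+\frac{5n}{\eta L}.
$$
*If $q<1$, there is a $(p,\delta)$-list $\Pi$, involving at most $L^n$ empirical cdfs of samples of size $n$, with $\operatorname{ag}(\Pi)\le1/2+C\eta+q$.*

*Proof.* Identify $\Gamma$ with the box $\{0,\dots,L-1\}^n$. For $x$ in the box, let $F_x$ be the empirical cdf of the increasing sample $(x_i+iL)_{i\le n}$. Then $\varepsilon_p(F_x,F_y)=\varepsilon_p(y-x)$ for $x\ne y$.

Let $\mathcal G$ be the event that $\sum_iT_i>0$ and that $X+Z$, computed in $\mathbb Z^n$, lies in the box. The probability of leaving the box is at most $nE|\xi|/L$, and $E|\xi|\le2/\eta+2b\le5/\eta$. Thus $P(\mathcal G^c)\le q$. On $\mathcal G$ we have $Z\ne0$ and $\varepsilon_p(Z)<\delta$. So the conditional law $\Pi$ of $(F_X,F_{X+Z})$ given $\mathcal G$ is a $(p,\delta)$-list.

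Extend any ranking to all the $F_x$, and let $R(x)$ be the position of $F_x$. By Proposition 3.4,
$$
\Pi(F\prec G)\le P\big(R(X+Z)>R(X)\big)+P(\mathcal G^c)\le\tfrac12+C\eta+q. \qquad ∎
$$

We can now prove the main result of this section.

**Theorem 3.6.** *For $n\ge2$ and $0<\delta\le1/4$,*
$$
\rho_n(\delta)-\frac12\asymp\min\Big\{1,\frac{\log(1/\delta)}{\log n}\Big\}.
$$
*The upper bound holds already for lists involving at most $n^{2n}$ cdfs.*

*Proof.* Write $\theta=\log(1/\delta)/\log n$, and note that $\theta\ge1/\log n$.

**Upper bound.** We may assume that $\theta\le\theta_0$ for a small absolute constant $\theta_0\le1/8$, since otherwise the bound is trivial. This forces $n$ to be large. Take $L=n^2$ and $K=\lfloor\frac14\log_2n\rfloor$, and define $\eta$ by $(1+\eta)^K=16/\delta$. If $\theta_0$ is small enough, then $\eta\asymp\theta$ and $\eta\le1/2$.

The variance of $\xi$ is
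$$
V=\frac2\eta+b+\sum_{r=1}^Kw_r\ge\frac{w_K}\eta=\frac{16}{\delta\eta}.
$$
Since $\xi\ge N_1-N_{-1}$,
$$
E\xi_-^2\le E(N_1-N_{-1})^2=\frac2\eta+b+b^2\le\frac8\eta\le\frac{\delta V}2 .
$$
With $p=2$, this gives $ET_1\ge\delta V/2$. Also,
$$
ET_1^2\le E\xi^4=\sum_jj^4\lambda(j)+3V^2\le4^KV+3V^2\le4\sqrt n\,V^2.
$$
By Chebyshev's inequality, $P(\sum_iT_i\le0)\le16/(\delta^2\sqrt n)\le16n^{-1/4}$. Hence $q\le16n^{-1/4}+5/(\eta n)$, which is less than $1$ and at most $C\theta$. Corollary 3.5 gives the upper bound.

**Lower bound.** Let $\gamma=\frac18\min\{1,\theta\}$ and $p=2/(1+\gamma)$. Rank the cdfs by the score $W(F^{-1})$ of Lemma 2.3. If $h\in\mathbb R^n$ has $\varepsilon_2(h)\le\delta$, then $\|\cdot\|_2\le\|\cdot\|_p\le n^{\gamma/2}\|\cdot\|_2$ gives
$$
\frac{\|h_-\|_p}{\|h_+\|_p}\le n^{\gamma/2}\Big(\frac{\delta}{1-\delta}\Big)^{1/2}\le\frac2{\sqrt3}\,\delta^{7/16}<\frac56 .
$$
So each comparison is respected with probability at least $1/2+\gamma/22$. ∎

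**Remark 3.7.** The examples can be made to satisfy the regularity assumptions used by Ghosh and Nanda. Let $\Phi$ be the standard normal cdf. Let $\psi_1,\dots,\psi_n$ be translates of one nonzero, nonnegative smooth function, with disjoint compact supports in $(0,1)$. Replace $F_x$ by the cdf with quantile function $\Phi^{-1}+a\sum_ix_i\psi_i$. For small $a>0$, these finitely many functions all have positive derivative. The new cdfs are smooth, strictly increasing distortions of $\Phi$ with all moments finite, and every departure is unchanged. Letting $n\to\infty$ in Theorem 3.6 now proves Proposition 1.1.

**Remark 3.8.** We have not determined the best constants in Theorem 3.6. Also, the lists are weighted, and need not contain every pair of their cdfs with departure at most $\delta$.

## 4. Departure-based ranking of general distributions

The lists of Section 3 involve a very large number of cdfs. The first result of this section shows that this cannot be avoided.

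**Theorem 4.1.** *For $k\ge16$ and $0<\delta\le1/4$,*
$$
\rho_k^*(\delta)-\frac12\asymp\min\Big\{1,\frac{\log(1/\delta)}{\log\log k}\Big\}.
$$

The proof needs two lemmas. The second is a one-sided form of the standard estimates for the Mazur map.

**Lemma 4.2** (Bartal, 1996). *There is an absolute constant $C_0\ge1$ with the following property. For every $\Delta>0$ and $k\ge2$, a metric space with at most $k$ points has a random partition into parts of diameter at most $\Delta$, in which any two points at distance $d$ are separated with probability at most $C_0d\log k/\Delta$.* ∎

**Lemma 4.3.** *Let $0<\gamma<1$, $p=2/(1+\gamma)$ and $\psi(t)=t|t|^\gamma$. Suppose that $\|u\|_2,\|v\|_2\le\Delta$. Then $H=\psi(v)-\psi(u)$ satisfies*
$$
\|H_+\|_p\ge2^{-\gamma}\|(v-u)_+\|_2^{1+\gamma},\qquad\|H_-\|_p\le(1+\gamma)(2\Delta)^\gamma\|(v-u)_-\|_2 .
$$

*Proof.* For real $s<t$,
$$
2^{-\gamma}(t-s)^{1+\gamma}\le\psi(t)-\psi(s)\le(1+\gamma)(t-s)(|s|+|t|)^\gamma .
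$$
The first claim follows because $p(1+\gamma)=2$. The second follows from Hölder's inequality with $1/p=1/2+\gamma/2$. ∎

*Proof of Theorem 4.1.* **Upper bound.** We may assume that $k$ is large, since otherwise the bound is trivial. Take $n=\lfloor\sqrt{\log k}\rfloor$ in Theorem 3.6. Then $n^{2n}\le e^{n^2}\le k$ and $\log n\asymp\log\log k$.

**Lower bound.** Put
$$
\Theta=\frac{100C_0\log k}\delta,\qquad\Lambda=\Theta^{100},\qquad\gamma=\frac{\log(1/\delta)}{8\log(14\Lambda)},\qquad p=\frac2{1+\gamma}.
$$
Then $0<\gamma<1$, and $\gamma$ has the order claimed in the theorem.

Let $\mathcal V\subset L_2(0,1)$ be the set of quantile functions in the list. Take $U$ uniform on $(0,1)$, and put $\Delta_j=\Lambda^{U-j}$ for $j\in\mathbb Z$. At each scale $\Delta_j$, draw a partition of $\mathcal V$ from Lemma 4.2, using the trivial partition when $\Delta_j\ge\operatorname{diam}\mathcal V$. Let $\mathcal Q_j$ be the common refinement of the partitions with index at most $j$. The $\mathcal Q_j$ form a tree whose leaves are the points of $\mathcal V$. Given $U$, two points at distance $d$ are separated in $\mathcal Q_j$ with probability at most $2C_0d\log k/\Delta_j$.

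Choose a representative in every part, and take $W$ from Lemma 2.3, independent of everything else. If a part of $\mathcal Q_j$ has representative $f_0$, order its children by the scores $W(\psi(f'-f_0))$, where $f'$ is the representative of the child. Rank $\mathcal V$ lexicographically along the tree. Given the tree, each comparison is decided by the sign of $W(H)$ for some $H\ne0$. It is therefore respected with conditional probability at least $1/2-\gamma/2$.

Fix a pair of the list, with quantile functions $f$ and $g$, and put $d=\|g-f\|_2$. Define $j$ by $\Delta_{j+1}<d\le\Delta_j$. Call the pair *well placed* if $\Theta\Delta_{j+1}\le d\le\Delta_j/\Theta$ and $f,g$ lie in the same part of $\mathcal Q_j$. The first requirement has probability $49/50$, because $\log_\Lambda(\Delta_j/d)$ is uniform on $[0,1)$. Given the first, the second fails with probability at most $2C_0\log k/\Theta\le1/50$. So the pair is well placed with probability at least $24/25$.

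In that case, $f$ and $g$ lie in different children of one part of $\mathcal Q_j$. Let $f'$, $g'$ and $f_0$ be the representatives of the two children and of that part. Both $\|f-f'\|_2$ and $\|g-g'\|_2$ are at most $d/\Theta\le\delta d/100$. Consequently,
$$
\|(g'-f')_-\|_2\le1.1\sqrt\delta\,d,\qquad\|(g'-f')_+\|_2\ge0.8\,d .
$$
Also, $f'$ and $g'$ are within $\Delta_j\le\Lambda d$ of $f_0$. For $H=\psi(g'-f_0)-\psi(f'-f_0)$, Lemma 4.3 gives
$$
\frac{\|H_-\|_p}{\|H_+\|_p}\le\frac{11}8(1+\gamma)(5\Lambda)^\gamma\sqrt\delta\le\frac{11}8(14\Lambda)^\gamma\sqrt\delta=\frac{11}8\,\delta^{3/8}<\frac56 .
$$
By Lemma 2.3, the comparison is respected with overall probability at least
$$
\frac12+\frac{24}{25}\cdot\frac\gamma{22}-\frac1{25}\cdot\frac\gamma2\ge\frac12+\frac\gamma{50}. \qquad ∎
$$

The next result locates the exponent at which the margin is lost.

**Theorem 4.4.** *For $1\le p<2$,*
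$$
\frac1p\le\rho^{(p)}\le\frac12+C(2-p).
$$
*For $2\le p<\infty$, we have $\rho^{(p)}=1/2$.*

*Proof.* For $p=1$, rank by the mean. For $1<p<2$, rank by $W(F^{-1})$. Lemma 2.3(2) then gives $\rho^{(p)}\ge(1+\gamma)/2=1/p$.

For the upper bounds, fix $\eta\in(0,1/2]$ with $1+\eta\ge2^{2-p}$. Write $\xi=\xi'+\xi''$, where $\xi'=N_1-N_{-1}$ and $\xi''\ge0$ is the sum of the larger jumps. Then $\|\xi_-\|_p\le\|\xi'\|_p$, which is bounded uniformly in $K$. On the other hand, superadditivity of $t\mapsto t^p$ gives
$$
E(\xi'')^p\ge\sum_{r=1}^K2^{rp}\lambda(2^r)\ge K.
$$
Thus $\|\xi\|_p\to\infty$ as $K\to\infty$. For any $\delta\in(0,1)$, we can therefore choose $K$ so that $ET_1>0$ in Corollary 3.5. By the law of large numbers, taking $n$ and then $L$ large makes $q$ arbitrarily small. Hence $\rho^{(p)}\le1/2+C\eta$.

For $p\ge2$, let $\eta\to0$. For $3/2\le p<2$, take $\eta=2^{2-p}-1\le2-p$. For $p<3/2$, the upper bound is trivial. ∎

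## 5. Applications

### Growing families of processes

Suppose that at time $t$ we compare at most $k_t\ge16$ distributions with finite second moments. Suppose also that every listed comparison has departure at most $\delta_t\in(0,1/4]$, where $\delta_t\to0$. Thus the departure-based asymptotic order holds uniformly along the lists. Theorem 4.1 gives the following criterion.

**Corollary 5.1.** *Every such sequence of lists $\Pi_t$ satisfies $\liminf_t\operatorname{ag}(\Pi_t)>1/2$ if and only if there is an $a>0$ with $\delta_t\le(\log k_t)^{-a}$ for all large $t$.* ∎

By Theorem 3.6, the corresponding criterion for empirical cdfs of samples of size $n_t\ge2$ is $\delta_t\le n_t^{-a}$.

### Random scores

A *random score* is a family $(V_F)$ of real random variables on one probability space, indexed by the empirical cdfs. This includes deterministic functionals, randomized ranking rules, and couplings in which $V_F$ has cdf $F$. One may ask whether some random score always detects the asymptotic order.

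**Corollary 5.2.** *Let $2\le p<\infty$. For every random score, there are empirical cdfs $F_t\ne G_t$, $t\in\mathbb N$, such that*
$$
\varepsilon_p(F_t,G_t)\to0\qquad\text{and}\qquad\limsup_{t\to\infty}P(V_{F_t}<V_{G_t})\le\frac12 .
$$
*If $1\le p<2$, there is a random score with $\liminf_tP(V_{F_t}<V_{G_t})\ge1/p$ whenever $F_t\ne G_t$ and $\varepsilon_p(F_t,G_t)\to0$.*

*Proof.* Let $p\ge2$. By Theorem 4.4, there is a $(p,1/t)$-list $\Pi_t$ with agreement at most $1/2+1/t$. Each realization of the score gives a ranking once ties are broken. So the $\Pi_t$-average of $P(V_F<V_G)$ is at most $1/2+1/t$, and some pair $(F_t,G_t)$ of the list obeys this bound.

For $p=1$, use the mean. For $1<p<2$, use $V_F=W(F^{-1})$ and Lemma 2.3(2). ∎

## 6. Appendix

*Proof of Lemma 3.1.* Fix a partition $\mathcal P$, and let $u=\max_I(\mu+\mu')(I)\le2$. Then
$$
\|\mu'-\mu\|_{\mathcal P}\le\sqrt{2u}\le2u^{1/4}, \tag{6.1}
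$$
which gives the first claim. The second follows from (3.1), applied to a partition that has $I$ as a cell.

For the third, assume that $\chi\le\chi'$, and put $v=\max_I(\chi^2\mu+\chi'^2\mu')(I)$. Write
$$
\chi'^2\mu'-\chi^2\mu=\chi^2(\mu'-\mu)+(\chi'^2-\chi^2)\mu'.
$$
The first term has norm at most $\chi^2\mathfrak d(\mu,\mu')u^{1/4}\le\mathfrak d(\mu,\mu')v^{1/4}$, since $\chi^2u\le v$. The second has norm at most
$$
2(\chi'-\chi)\chi'\max_I\mu'(I)^{1/4}\le2(\chi'-\chi)v^{1/4}. \qquad ∎
$$

*Proof of Lemma 3.2.* Fix $x$, and write $\mu=\mu_x$. Choose nested partitions $\mathcal D_\ell$, $\ell\ge1$, where $\mathcal D_\ell$ has $2^\ell$ cells of equal $\mu$-mass. For a probability measure $\mu'\in\mathcal M$, put
$$
H_\ell(\mu')=\sum_{J\in\mathcal D_\ell}\frac{(\mu'(J)-\mu(J))^2}{\mu'(J)+\mu(J)} .
$$
The lemma follows at once from the two estimates
$$
\sum_j\lambda_jH_\ell(\mu_{x+z_j})\le3\ell, \tag{6.2}
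$$
$$
\mathfrak d(\mu,\mu')^2\le C\sum_{\ell\ge1}\ell^{-3}H_\ell(\mu'). \tag{6.3}
$$

**Proof of (6.2).** This is a Poisson version of the level-one inequality for Boolean functions (O'Donnell, 2014, Section 5.4). Fix $J\in\mathcal D_\ell$. Let $\mathcal A$ be the event that $R(x+\sum_jN_jz_j)+U\in J$, and put $r_j=\mu_{x+z_j}(J)/\mu(J)$. Then $P(\mathcal A)=2^{-\ell}$. The Poisson identity $E\{N_j\phi(N_j)\}=\lambda_jE\phi(N_j+1)$ gives $E(N_j\mid\mathcal A)=\lambda_jr_j$. By Jensen's inequality, for real $t_j$,
$$
\sum_jt_j\lambda_jr_j\le\log E\big(e^{\sum_jt_jN_j}\mid\mathcal A\big)\le\ell\log2+\sum_j\lambda_j(e^{t_j}-1).
$$
Take $t_j=(r_j-1)/(r_j+1)\in[-1,1]$. We have $e^{t_j}-1\le t_j+\frac34t_j^2$ and $t_j^2\le(r_j-1)^2/(r_j+1)$. It follows that
$$
\sum_j\lambda_j\frac{(r_j-1)^2}{r_j+1}\le4\ell\log2\le3\ell .
$$
Averaging over $J\in\mathcal D_\ell$ gives (6.2).

**Proof of (6.3).** Let $A>0$ satisfy $\sum_\ell\ell^{-3}H_\ell(\mu')\le A^2$. We show that $\mathfrak d(\mu,\mu')\le CA$. By Lemma 3.1, we may assume that $A<1/2$. Put $\sigma=\mu'-\mu$ and $\omega=\mu'+\mu$. Fix a partition $\mathcal P$, and let $u=\max_{I\in\mathcal P}\omega(I)$.

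If $u\le A^4$, then the first inequality in (6.1) gives $\|\sigma\|_{\mathcal P}\le\sqrt2Au^{1/4}$. So assume that $u>A^4$, and let $\ell_0=\lceil4\log_2(1/A)\rceil$. Then $2^{-\ell_0}\le A^4\le A^2u^{1/2}$.

Call a cell $J\in\mathcal D_\ell$, with $\ell\le\ell_0$, *heavy* if $\mu'(J)>3\mu(J)$. A heavy cell satisfies $\omega(J)\le4\sigma(J)^2/\omega(J)$. Hence the union $\mathcal H$ of the heavy cells has $\omega(\mathcal H)\le4\ell_0^3A^2$. A cell of level $\ell$ that is not heavy has $\omega(J)\le4\cdot2^{-\ell}$.

Split each $I\in\mathcal P$ into the maximal cells of level at most $\ell_0$ that it contains, and the leftover intervals. There are at most two maximal cells of each level. There are at most two leftover intervals, each lying inside a cell of level $\ell_0$. We bound the squared Euclidean norms of three contributions to the vector $(\sigma(I))_{I\in\mathcal P}$.

1. The pieces contained in $\mathcal H$ contribute at most
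$$
\sum_I\omega(\mathcal H\cap I)^2\le u^{1/2}\omega(\mathcal H)^{3/2}\le8u^{1/2}\ell_0^{9/2}A^3\le CA^2u^{1/2}.
$$
2. The other leftover intervals lie in cells of level $\ell_0$ that are not heavy, and their total $\omega$-mass is at most $2$. They contribute at most $16\cdot2^{-\ell_0}\le16A^2u^{1/2}$.
3. The other maximal cells of a given level $\ell$ are not heavy, and they occur only if $2^{-\ell}\le u$. They contribute at most
$$
8\cdot2^{-\ell}H_\ell(\mu')\le8\ell^32^{-\ell/2}A^2u^{1/2}.
$$

Since $\sum_\ell\ell^{3/2}2^{-\ell/4}<\infty$, the triangle inequality gives $\|\sigma\|_{\mathcal P}\le CAu^{1/4}$. This proves (6.3), and hence the lemma. ∎
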